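# The End of the Losing Phase in Kelly's Horse Race Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler who learns the winning probabilities of $M$ horses by Laplace's rule loses log-capital on average for about $(M-1)/(2D)$ races, where $D$ is the Kullback–Leibler divergence between these probabilities and the bookmaker's. We ask how early the last losing race can occur if the regret may exceed Laplace's by a fixed positive constant. For independent races with fixed fair odds, in the worst case as $D\to0$, the answer is of order $D^{-4/(M+3)}[\log(1/D)]^{(M-1)/(M+3)}$, and we determine the optimal prefactor. Explicit strategies that do not know $D$ come arbitrarily close to it. No Bayesian strategy does: under the same regret constraint, the best order that a prior can achieve is $1/[D\log(1/D)]$.

## 1. Introduction

Kelly showed in 1956 that a gambler who knows the winning probabilities $\mathbf p$ of a horse race, and who is offered fair odds $1/r_x$, can make the capital grow at the exponential rate $D=D_{\rm KL}(\mathbf p\|\mathbf r)$ [1]. A gambler who does not know $\mathbf p$ can reach the same rate by Bayesian inference or, equivalently, with a universal portfolio [2, 3]. The shortfall in log-capital, called the regret, is logarithmic in time.

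Despons, Peliti and Lacoste [4] drew attention to a second cost of learning. The average log-capital of a gambler who uses Laplace's rule first decreases, and they estimated that this lasts for $t^\star\simeq(M-1)/(2D)$ races. They also found that a Dirichlet prior centred on the odds reduces the initial loss but leaves their estimate of $t^\star$ unchanged. This suggests that every efficient learner must lose for a time of order $1/D$, the time needed to tell $\mathbf p$ from $\mathbf r$.

Several neighbouring questions have been studied. In model selection, the period during which a large model predicts worse than a small one is known as the catch-up phenomenon [5]. Hutter bounded the time after which the cumulative profit of a Bayesian player is positive [6]. The time needed to multiply the capital by a prescribed factor is, in the worst case, of order $D^{-1}\log\log(1/D)$, a result that goes back to Farrell [7]. Orabona recently obtained sharp asymptotics for this time with bounded scalar payoffs, and showed that suitable priors are optimal [8]. Wang, Agrawal and Ramdas characterized the strategies that go bankrupt when the odds are exactly right [9]. To our knowledge, the earliest time at which the average log-capital can stop decreasing has not been determined.

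We determine it here, as $D\to0$, among all strategies whose regret is within a constant of Laplace's. It is smaller than $1/D$ by a power of $D$, so the gambler can stop losing long before being able to detect that the odds are wrong. Its exponent, $4/(M+3)$, decreases with the number of horses. We also show that no prior meeting the regret constraint can lower the exponent below $1$. In this sense the observation of [4] extends to all such Bayesian gamblers, and the improvement requires a non-Bayesian strategy.

## 2. Definition of the model

There are $M\ge2$ horses, and we write $d=M-1$. The winners $x_1,x_2,\dots$ are independent with law $\mathbf p$, and $n_x^t$ counts the wins of horse $x$ in the first $t$ races. The inverse odds $\mathbf r$ are fixed and positive, with $\sum_xr_x=1$.

A *strategy* assigns to each history of length $t$ a positive probability vector $\mathbf b^t$, the bet on race $t+1$. It may depend on $\mathbf r$ but not on $\mathbf p$. The capital and its average growth rate are
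$$C_0=1,\qquad C_{t+1}=C_t\,\frac{b^t_{x_{t+1}}}{r_{x_{t+1}}},\qquad g_t(\mathbf p)=\mathbb E_{\mathbf p}\log\frac{C_{t+1}}{C_t}.$$
We define the *learning time* as the end of the losing phase:
$$t^\star(\mathbf p)=\inf\{T\ge 0:\ g_t(\mathbf p)\ge0\text{ for all }t\ge T\}.\tag{1}$$
When the average log-capital has a single dip, as in [4], this is the position of its minimum.

The *Bayesian strategy* with prior $\pi$ bets the posterior mean of $\mathbf p$. The uniform prior $W$ gives Laplace's rule $b_x^t=(n_x^t+1)/(t+M)$, whose capital is
$$Z_t=\int\prod_x\Big(\frac{p_x}{r_x}\Big)^{n_x^t}W(\mathrm d\mathbf p)=\Big[\binom{t+d}{d}P_{\mathbf r}(\mathbf n^t)\Big]^{-1}.\tag{2}$$
Here $P_{\mathbf r}(\mathbf n)$ is the multinomial probability of the counts $\mathbf n$.

The null strategy $\mathbf b=\mathbf r$ has $t^\star=0$ but learns nothing, so the regret must be constrained. Fix $0<\alpha<1$. We call a strategy *$\alpha$-competitive* if
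$$\mathbb E_{\mathbf p}\log C_t\ \ge\ \mathbb E_{\mathbf p}\log Z_t+\log\alpha\qquad\text{for all }\mathbf p\text{ and }t.\tag{3}$$
In other words, its regret exceeds Laplace's by at most $\log(1/\alpha)$. The value $\alpha=1$ would admit only Laplace's rule, as one sees by averaging (3) over $W$.

Throughout, $M$, $\mathbf r$ and $\alpha$ are fixed, and limits $\mathbf p\to\mathbf r$ are taken over $\mathbf p\ne\mathbf r$.

## 3. The shortest losing phase

Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and set
$$V=d!\,\omega_d\sqrt{r_1\cdots r_M},\qquad \Lambda(t)=\frac{\alpha}{1-\alpha}\,V\Big(\frac{d\log t}{t}\Big)^{d/2}.$$
For small $D$, let $t_{\rm opt}(D)$ be the unique solution $t>3$ of
$$t=\frac{M-1}{2D}\,\sqrt{\Lambda(t)}.\tag{4}$$
The first factor is the learning time found in [4]. As $D\to0$,
$$t_{\rm opt}(D)\sim\left[\frac{\alpha}{1-\alpha}\,\frac{V(M-1)^2}{4D^2}\right]^{\frac2{M+3}}\left[\frac{4(M-1)}{M+3}\log\frac1D\right]^{\frac{M-1}{M+3}}.\tag{5}$$

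### 3.1. A strategy with two accounts

The gambler puts a fraction $\alpha$ of the initial capital in an account that follows Laplace's rule. The rest goes into a *reserve*, which bets
$$b_x^t=\frac{n_x^t+(m_t-t)\,r_x}{m_t},\qquad m_t=N(t+1)+\frac{t}{\sqrt{\Lambda(t+3)}},\tag{6}$$
where $N$ is a large constant. This has the form of the modified Laplace's rule of [4], but the weight $m_t-t$ given to the odds now grows faster than the number of races. Equivalently, the reserve plays a fractional Kelly strategy on the observed frequencies, with fraction $\phi_t=t/m_t\sim\sqrt{\Lambda(t)}$.

No money moves between the accounts. If $R_t$ is the capital produced by (6) from $R_0=1$, the total capital is
$$C_t=\alpha Z_t+(1-\alpha)R_t.\tag{7}$$
Shrinking an estimated Kelly bet [10], mixing one's beliefs with the market's [11], and splitting the capital to combine two guarantees [12] are familiar devices. What matters here is the rate at which $\phi_t$ vanishes.

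Put $B=1/\min_xr_x$ and $\eta=\frac B2\sum_{t\ge0}1/m_t$. By dominated convergence, $\eta\to0$ as $N\to\infty$.

**Theorem 1.** *Let $N\ge2B$ be large enough that $\eta\le1/4$. The strategy (7) satisfies $C_t\ge\alpha Z_t+(1-\alpha)e^{-\eta}$ for every sequence of results, so it is $\alpha$-competitive. Its learning time satisfies*
$$\limsup_{\mathbf p\to\mathbf r}\frac{t^\star(\mathbf p)}{t_{\rm opt}(D)}\le e^{\eta}.$$

The proof is given in Appendices B and C.

### 3.2. Optimality of the strategy

**Theorem 2.** *Every $\alpha$-competitive strategy satisfies*
$$\text{(a)}\quad\limsup_{\mathbf p\to\mathbf r}\frac{t^\star(\mathbf p)}{t_{\rm opt}(D)}\ge1,\qquad\qquad\text{(b)}\quad\liminf_{\mathbf p\to\mathbf r}\frac{\log\max\{t^\star(\mathbf p),\,t^\star(2\mathbf r-\mathbf p)\}}{\log(1/D)}\ge\frac4{M+3}.$$

The proof is given in Appendices D and E. Theorem 1 and part (a) together give
$$\inf_{\alpha\text{-competitive strategies}}\ \limsup_{\mathbf p\to\mathbf r}\ \frac{t^\star(\mathbf p)}{t_{\rm opt}(D)}=1.$$
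Thus the exponent, the logarithmic factor and the prefactor in (5) are all sharp. Part (b) shows that the exponent is not due to exceptional values of $\mathbf p$: it applies to at least one of any two opposite small errors of the bookmaker.

### 3.3. Origin of the exponent

The following heuristic explains (4) and is not used in the proofs.

Laplace's rule breaks even when $tD\simeq\frac d2\log t$. The values of $\mathbf p$ for which it has not yet done so at time $t$ have prior weight about $V(d\log t/t)^{d/2}$. A competitive gambler must therefore still devote a fraction $\Lambda(t)$ of the capital to these values. If the true $\mathbf p$ is much closer to $\mathbf r$, this fraction is lost at the rate $-\Lambda'(t)\simeq\frac d{2t}\Lambda(t)$.

A small Kelly fraction $\phi$ earns $2\phi D$ per race from the true edge, and loses $d\phi^2/(2t)$ to sampling noise. Hence
$$g_t\simeq2\phi D-\frac d{2t}\big(\phi^2+\Lambda(t)\big).$$
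The value of $D$ at which this vanishes is smallest for $\phi=\sqrt{\Lambda(t)}$, which gives (4). With more horses, less prior weight lies near $\mathbf r$, so the loss to be offset decays faster.

For example, take ten horses with equal odds, $\alpha=1/2$ and $D=10^{-6}$. The asymptotic formula of [4] gives $4.5\times10^6$ races, whereas (4) gives about $3\times10^3$.

## 4. Strategies with prior information

### 4.1. The best prior

For a Bayesian gambler, the analogue of a reserve is an atom of the prior at $\mathbf r$, which amounts to holding cash [9]. This shortens the losing phase by a logarithmic factor, and no competitive prior achieves a better order.

**Theorem 3.** *(a) There is a constant $c>0$, depending only on $\mathbf r$, such that every $\alpha$-competitive Bayesian strategy satisfies*
$$\limsup_{\mathbf p\to\mathbf r}\ t^\star(\mathbf p)\,D\log(1/D)\ge c.$$
*(b) The prior $\alpha W+(1-\alpha)\delta_{\mathbf r}$ is $\alpha$-competitive, and for this prior the upper limit is finite.*

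Part (a) assumes no regularity of the prior and is proved in Appendix F. Part (b) is proved in Appendix C.

Informally, the same posterior weight governs both the stake of a Bayesian gambler and the losses still to come. The optimal stake $\sqrt\Lambda$ is much larger than the remaining losses $\Lambda$, and a fixed prior cannot separate the two.

### 4.2. Limitations of the results

The theorems concern the sign of the growth rate, and the gains just after $t^\star$ are small. Every strategy obeys $\mathbb E_{\mathbf p}\log C_t\le tD$, so a gain of order one still takes a time of order at least $1/D$.

The lower bounds concern the last losing race, as defined in (1). If the average log-capital oscillates, its global minimum may occur earlier. Finally, the estimates are not claimed to be uniform in $M$, $\mathbf r$, $\alpha$ or $N$.

## 5. Conclusion

As the odds approach the true probabilities, the losing phase of Laplace's rule lasts for a time of order $1/D$. At the price of an arbitrarily small constant in the regret, its worst-case order can be reduced to $1/[D\log(1/D)]$ by a prior, and to (5) by a general strategy. Both reductions are optimal.

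The time at which learning begins to pay is therefore different from the time at which the edge can be detected, and Bayesian updating does not minimize it. We have not treated the correlated races of [4]. We expect the exponent $4/(d+4)$ there too, with $d$ the number of free transition probabilities.

## Appendix A. Notation and elementary estimates

Let $H=\{u\in\mathbb R^M:\sum_xr_xu_x=0\}$, with inner product $\langle u,v\rangle=\sum_xr_xu_xv_x$ and norm $|\cdot|$. It has dimension $d$. We write, coordinatewise,
$$\mathbf p=\mathbf r(1+\theta),\qquad \mathbf b^t=\mathbf r(1+u_t),\qquad\theta,u_t\in H.$$
We use $P_\theta$ and $E_\theta$ for the law of the races and its expectation, so that $P_0$ corresponds to $\mathbf p=\mathbf r$. One has $|u_t|^2\le B$, $D\le|\theta|^2$ and $D=\frac12|\theta|^2(1+O(|\theta|))$. Pinsker's inequality gives
$$|u-v|^2\le2B\,D_{\rm KL}\big(\mathbf r(1+v)\,\|\,\mathbf r(1+u)\big).\tag{A1}$$
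The map $(p_1,\dots,p_d)\mapsto\theta$ has Gram determinant $1/\prod_xr_x$, and $W$ has density $d!$. Hence
$$W(D<\delta)\sim V(2\delta)^{d/2}\qquad(\delta\to0).\tag{A2}$$

Let $\xi_i\in H$ have coordinates $\mathbf 1\{x_i=x\}/r_x-1$, and put $S_t=\sum_{i\le t}\xi_i$. Then $\langle u,\xi_i\rangle=u_{x_i}$, $|\xi_i|^2\le B$ and $E_\theta\xi_i=\theta$. Under $P_0$, the covariance of $\xi_i$ is the identity. The likelihood ratio of $P_\theta$ to $P_0$ is $L_t(\theta)=\prod_{i\le t}(1+\langle\theta,\xi_i\rangle)$. By Hoeffding's inequality,
$$P_\theta\big(|S_t-t\theta|>a\sqrt t\big)\le2d\,e^{-a^2/(2dB)}.\tag{A3}$$
We set $G_t=\{|S_t|\le\sqrt t\log t\}$, and write $O(t^{-\infty})$ for a term smaller than every power of $1/t$.

Finally, $g_t=E_\theta\Gamma(u_t)$, where $\Gamma(u)=\sum_xp_x\log(1+u_x)$. This function is concave and satisfies
$$\Gamma(u)\le\min\{\langle\theta,u\rangle,D\},\qquad\Gamma(u)=\langle\theta,u\rangle-\tfrac12|u|^2\big(1+O(|u|+|\theta|)\big)\ \text{ for small }u.\tag{A4}$$
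The letters $c,c'$ denote positive constants that may change from line to line.

## Appendix B. The capital of the reserve

In this notation, the reserve bets $S_t/m_t$.

**Lemma 1.** *If $N\ge2B$, then $R_t\ge e^{-\eta}$ for every sequence of results. Moreover, on $G_t$ one has $E_\theta[\log R_t\mid\mathbf n^t]\le c\,t^{-1/6}$.*

*Proof.* We sum by parts, as Kumon and Takemura do for bets proportional to the running mean [13]. Let $y_s=\langle S_s,\xi_{s+1}\rangle/m_s$. Then $|y_s|\le sB/m_s\le\frac12$, so
$$\log(1+y_s)\ge y_s-y_s^2\ge y_s-B|S_s|^2/m_s^2.$$
Since $2\langle S_s,\xi_{s+1}\rangle\ge|S_{s+1}|^2-|S_s|^2-B$, we obtain
$$\log R_t\ge-\eta+\sum_{s=1}^{t-1}\Big(\frac1{2m_{s-1}}-\frac1{2m_s}-\frac B{m_s^2}\Big)|S_s|^2.$$
Each bracket is nonnegative because $m_s-m_{s-1}\ge N\ge2B$.

Given $\mathbf n^t$, the results are exchangeable, so $E_\theta[\langle\xi_i,\xi_j\rangle\mid\mathbf n^t]\le|S_t|^2/(t(t-1))$ for $i\ne j$. From $\log R_t\le\sum_{s<t}y_s$ we get
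$$E_\theta[\log R_t\mid\mathbf n^t]\le\frac{|S_t|^2}{t(t-1)}\sum_{s<t}\phi_s.$$
The second claim follows because $\phi_s=O(s^{-1/5})$. ∎

This proves the first assertion of Theorem 1.

## Appendix C. Growth rate of the two-account strategy

We prove the bounds on $t^\star$ in Theorems 1 and 3(b) together. The prior of Theorem 3(b) gives the capital (7) with $R_t=1$, so it is $\alpha$-competitive. For that prior we take $\phi_t=0$ and $\eta=0$ below.

Write
$$\mu=\sqrt t\,\theta,\qquad z=S_t/\sqrt t,\qquad y=\langle\mu,z\rangle,\qquad\phi=\phi_t.$$
Let $\epsilon=\alpha Z_t/C_t$ be the current share of the Laplace account. Laplace's bet is $\hat u=S_t/t+O(1/t)$, and the total bet is
$$u_t=\epsilon\hat u+(1-\epsilon)\phi\,S_t/t.$$
Put $\psi=\epsilon+(1-\epsilon)\phi$. Since $\Gamma(u_t)\ge-\log(t+M)$, an event of probability $O(t^{-\infty})$ contributes at least $-O(t^{-\infty})$ to $g_t$. The error terms below refer to $t\to\infty$ and are uniform in $\theta$ within each of two ranges.

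### C.1. The range $|\mu|>\frac12\log t$

By (A3), both $S_t/t$ and $\hat u$ lie within $|\theta|/5$ of $\theta$, except with probability $O(t^{-\infty})$. If $|\theta|$ is below a fixed small constant, (A4) then gives $\Gamma\ge|\theta|^2/4$ at both points. By concavity and $\Gamma(0)=0$, it follows that $\Gamma(u_t)\ge\psi|\theta|^2/4$.

For both strategies $\psi\ge c\,t^{-d}$. For the first this follows from $\psi\ge\phi$, and for the second from $Z_t\ge\binom{t+d}d^{-1}$. Hence $g_t\ge c\,t^{-d-1}-O(t^{-\infty})>0$ for large $t$.

### C.2. The range $|\mu|\le\frac12\log t$

*Separating the accounts.* Here $P_\theta(G_t^c)=O(t^{-\infty})$. On $G_t$, insert $\sqrt t\,u_t=\psi z+O(\epsilon t^{-1/2})$ into (A4). Since $\psi\le\phi+\epsilon$ and $\phi\log^2t\to0$, this gives
$$2t\,\Gamma(u_t)\ge\big[2\phi y-(1+o(1))\phi^2|z|^2\big]+\big[2\epsilon y-\epsilon^2|z|^2-o(1)\,\epsilon\big].\tag{C1}$$
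We have $E_\theta y=|\mu|^2$ and $E_\theta|z|^2\le d+o(1)+|\mu|^2$. The first bracket therefore contributes at least
$$(2-o(1))\phi|\mu|^2-(d+o(1))\phi^2-O(t^{-\infty})\tag{C2}$$
to $2tg_t$.

For the second bracket, set $\gamma=e^\eta\alpha/(1-\alpha)$ and $\bar\epsilon=\gamma Z_t/(1+\gamma Z_t)$, which depends only on $\mathbf n^t$. Since $e^\eta R_t\ge1$, we have $\bar\epsilon/(e^\eta R_t)\le\epsilon\le\bar\epsilon$. Jensen's inequality and Lemma 1 give, on $G_t$,
$$E_\theta[\epsilon\mid\mathbf n^t]\ge\bar\epsilon\,(1-\eta-c\,t^{-1/6}).$$
The conditional expectation of the second bracket is thus at least
$$\bar\epsilon\,\big(2y-2\eta|y|-\bar\epsilon|z|^2-o(1)\big).\tag{C3}$$

*Passing to a Gaussian integral.* By Stirling's formula, uniformly for $|z|,|\mu|\le\log t$,
$$P_\theta(\mathbf n^t)=(2\pi t)^{-d/2}\Big(\prod_xr_x\Big)^{-1/2}e^{-|z-\mu|^2/2}\big(1+O(t^{-1/3})\big).$$
Using this with $\theta=0$ in (2) gives $\bar\epsilon=f(z)(1+O(t^{-1/3}))$, where
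$$f(z)=\frac{s\,e^{|z|^2/2}}{1+s\,e^{|z|^2/2}},\qquad s=\gamma\,d!\,\Big(\prod_xr_x\Big)^{1/2}\Big(\frac{2\pi}t\Big)^{d/2}.$$
The values of $z$ lie on a translated lattice whose cells have volume $t^{-d/2}(\prod_xr_x)^{-1/2}$ and diameter $O(t^{-1/2})$. Since $\nabla f=f(1-f)z$, both $f$ and the Gaussian density vary by a factor $1+O(t^{-1/3})$ over each cell concerned. Let $\mathsf E$ denote expectation for $z\sim\mathcal N(\mu,\mathrm{Id})$ in $H$. The expectation of (C3) over $G_t$ is then at least
$$\mathsf E\big[f\cdot(2y-2\eta|y|-f|z|^2-o(1))\big]-O(t^{-\infty}).$$

Gaussian integration by parts (Stein's identity [14]) gives $\mathsf E\langle z-\mu,fz\rangle=\mathsf E[d\,f+f(1-f)|z|^2]$, that is,
$$\mathsf E[f^2|z|^2]=\mathsf E[f\cdot(y+d)].$$
So the second bracket of (C1) contributes at least $J-O(t^{-\infty})$ to $2tg_t$, where
$$J=\mathsf E\big[f\cdot(y-2\eta|y|-d')\big],\qquad d'=d+o(1).$$

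*Evaluating $J$.* Let $\nu$ be the probability measure proportional to $(1-f)\,\mathrm dz$, and let $I=s(2\pi)^{-d/2}\int(1-f)\,\mathrm dz$. Since $f=se^{|z|^2/2}(1-f)$ and $\nu$ is symmetric under $z\mapsto-z$,
$$\mathsf Ef=Ie^{-|\mu|^2/2}\,\nu[\cosh y],\qquad J=Ie^{-|\mu|^2/2}\,\nu[\chi(y)],$$
where $\chi(y)=y\sinh y-(2\eta|y|+d')\cosh y$.

Rescale $z$ by $\sqrt{2\log(1/s)}\sim\sqrt{d\log t}$. Then $1-f$ tends almost everywhere to the indicator of the unit ball, and has a uniform Gaussian tail bound. Dominated convergence gives
$$I\sim e^\eta\Lambda(t),\qquad c\,|\mu|\sqrt{\log t}\le\nu[|y|]\le c'|\mu|\sqrt{\log t}.\tag{C4}$$
The function $\chi$ is locally Lipschitz with $\chi(0)=-d'$. As $\eta\le\frac14$, it exceeds $\frac14|y|\cosh y$ for large $|y|$. Hence, for some constant $c$ and all $y$,
$$\chi(y)\ge-d'-c|y|,\qquad\chi(y)\ge\cosh y+|y|-c.\tag{C5}$$

### C.3. End of the proofs

*Theorem 1.* In the range of C.2, (C4) and the first inequality of (C5) give
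$$J\ge-(e^\eta d+o(1))\phi^2-c\,\phi^2|\mu|\sqrt{\log t}.$$
The last term is $o(\phi|\mu|^2+\phi^2)$, because $\phi^2|\mu|\le\sqrt\phi\,(\phi|\mu|^2+\phi^2)$. Adding (C2), we get
$$2t\,g_t\ge(2-o(1))\,\phi|\mu|^2-(1+e^\eta+o(1))\,d\,\phi^2.$$
Here $|\mu|^2\sim2tD$ and $2e^\eta>1+e^\eta$. Together with C.1, this shows that $g_t>0$ whenever $\mathbf p$ is close to $\mathbf r$, $t$ exceeds a fixed constant, and $2tD\ge e^\eta d\sqrt{\Lambda(t)}$. Thus $t^\star\le\lceil t_{\rm opt}(e^{-\eta}D)\rceil$ for small $D$, and (5) completes the proof. ∎

*Theorem 3(b).* Now the first bracket of (C1) vanishes. Suppose $|\mu|^2\log t$ exceeds a large constant. In the range of C.2, (C4) and the second inequality of (C5) give $J\ge\mathsf Ef\ge s/(1+s)\ge c\,t^{-d/2}$, so $g_t>0$ for large $t$. Together with C.1, this gives $g_t>0$ whenever $D$ is small and $Dt\log t\ge c'$. Hence $t^\star=O(1/[D\log(1/D)])$. ∎

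## Appendix D. Three constraints on a strategy

Let $\ell_t=-g_t(\mathbf r)=E_0D_{\rm KL}(\mathbf r\|\mathbf b^t)$ be the average loss per race when the odds are exact. Let $Q_T$ be the law on infinite sequences that draws the first $T$ winners from $\mathbf r$, and draws $x_{t+1}$ from $\mathbf b^t$ for $t\ge T$. Let $\mathcal E$ be the event that $\mathbf n^t/t$ does not converge to $\mathbf r$. Since $P_0(\mathcal E)=0$, the chain rule and data processing give
$$F(T):=\sum_{t\ge T}\ell_t=D_{\rm KL}(P_0\|Q_T)\ge-\log\big(1-Q_T(\mathcal E)\big).\tag{D1}$$

The first lemma says that a competitive strategy must give weight to $\mathcal E$. It is in the spirit of the classical lower bounds on redundancy and superefficiency [15, 16].

**Lemma 2.** *Let the strategy be $\alpha$-competitive, and let $A$ be an open subset of the simplex on which $\mathbb E_{\mathbf p}\log C_T\le h$. Then $Q_T(\mathcal E)\ge\alpha e^{-h}W(A)$.*

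*Proof.* By removing a closed ball around $\mathbf r$ and letting it shrink, we may assume that $A$ is at positive distance from $\mathbf r$. Draw $\mathbf p$ from $W$ and the races from $\mathbf p$, and let $\mathbb P$, $\mathbb E$ refer to this joint law. For $t\ge T$, put $Y=C_t/(C_TZ_t)$. This is the density of $Q_T$ with respect to the $\mathbb P$-law of the first $t$ races. By (3),
$$\mathbb E[\mathbf 1_{\mathbf p\in A}\log Y]\ge W(A)(\log\alpha-h).$$
Split $\{\mathbf p\in A\}$ into the part where $\mathbf n^t/t\in A$ and the rest. By the law of large numbers, their probabilities satisfy $a_t\to W(A)$ and $a_t'\to0$. Jensen's inequality on each part gives
$$\mathbb E[\mathbf 1_{\mathbf p\in A}\log Y]\le a_t\log\frac{Q_T(\mathbf n^t/t\in A)}{a_t}+a_t'\log\frac1{a_t'}.$$
Thus $\liminf_tQ_T(\mathbf n^t/t\in A)\ge\alpha e^{-h}W(A)$. The event that $\mathbf n^t/t\in A$ infinitely often has at least this probability, and it is contained in $\mathcal E$. ∎

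Take first $T=0$ and $A$ the whole simplex. Take next $A=\{TD<1\}$ and $h=1$. With (D1) and (A2), every $\alpha$-competitive strategy satisfies
$$\lim_{t\to\infty}E_0\log C_t\le\log(1-\alpha),\qquad F(T)\ge c\,T^{-d/2}\ \text{ for large }T.\tag{D2}$$

The second constraint says that a strategy which loses in neither of two opposite directions must make small bets. Let $e_1,\dots,e_k$ be orthonormal in $H$, let $\Pi$ be the projection on their span, and let $\Theta=\{\pm\rho e_j\}$ with $\rho$ small. Define
$$\bar L=\frac1{2k}\sum_{\theta\in\Theta}L_t(\theta),\qquad v_t=\frac1{2k\bar L}\sum_{\theta\in\Theta}\theta L_t(\theta),\qquad\mathbf q^t=\mathbf r(1+v_t).$$
The average of $g_t$ over $\Theta$ equals $E_0[\bar L\,\Delta]$, where
$$\Delta=\sum_xq^t_x\log\frac{b^t_x}{r_x}=D_{\rm KL}(\mathbf q^t\|\mathbf r)-D_{\rm KL}(\mathbf q^t\|\mathbf b^t)\le\rho^2.$$
So if $g_t\ge0$ on $\Theta$, every event $G$ determined by the first $t$ races satisfies
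$$E_0[\mathbf 1_G\bar L\,\Delta]\ge-\rho^2\max_{\theta\in\Theta}P_\theta(G^c).\tag{D3}$$
Put $w=\rho(|S_t|+\sqrt t)$. When $w\le1$, we have $L_t(\theta)=1+\langle\theta,S_t\rangle+O(w^2)$ on $\Theta$. Therefore
$$\bar L=1+O(w^2),\qquad\bar L\,v_t=\frac{\rho^2}k\Pi S_t+O(\rho w^2),\tag{D4}$$
with constants that depend only on $\mathbf r$.

**Lemma 3.** *Suppose $\rho^2\le t^{-9/8}$ and $g_t\ge0$ on $\Theta$. Then, uniformly as $t\to\infty$, one has $|v_t|\le t^{-3/5}$ on $G_t$, and*
$$E_0\big[\mathbf 1_{G_t}D_{\rm KL}(\mathbf q^t\|\mathbf b^t)\big]\le(1+o(1))\frac{\rho^4t}{2k}+O(t^{-\infty}),\qquad E_0|u_t|^2\le c\rho^4t+O(t^{-\infty}).$$

*Proof.* On $G_t$, (D4) gives $\bar L=1+o(1)$ and $\bar Lv_t=\rho^2\Pi S_t/k+o(\rho^2\sqrt t)$. This proves the bound on $|v_t|$. Since $E_0|\Pi S_t|^2=kt$, it also gives $E_0[\mathbf 1_{G_t}|v_t|^2]\le(1+o(1))\rho^4t/k$.

The first inequality now follows from (D3), (A3) and $D_{\rm KL}(\mathbf q^t\|\mathbf r)=\frac12|v_t|^2(1+o(1))$. The second follows from the first and (A1), using $|u_t|^2\le B$ off $G_t$. ∎

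The third constraint says that bets which are small under $P_0$ cannot earn much under $P_\theta$. The change of measure is of the kind used in constrained risk inequalities [17].

**Lemma 4.** *Let $0<\beta<\beta'$, and let $t_0$ exceed a constant depending only on $\beta$, $\beta'$ and $\mathbf r$. Suppose that $E_0|u_t|^2\le t^{-1-\beta'}$ for $t_0\le t<T$, and that $TD\le\beta\log T$. Then $\sum_{t=t_0}^{T-1}g_t(\mathbf p)\le o(1)$ as $T\to\infty$, uniformly in $t_0$ and $\mathbf p$.*

*Proof.* Choose $0<a<\frac12$ and $j>1$ with $j\beta<\beta'-2a$. By Markov's inequality, the event $U=\{|u_t|>t^{-1/2-a}\}$ has $P_0(U)\le t^{2a-\beta'}$. For $3\le t\le T$ we have $tD\le\beta\log t$, and
$$E_0L_t(\theta)^j=\Big(\sum_xr_x(1+\theta_x)^j\Big)^t=e^{j(j-1)tD(1+o(1))}.$$
By Hölder's inequality, for some $a'\in(0,1)$ and all large $t$,
$$P_\theta(U)\le\big(t^{2a-\beta'+j\beta+o(1)}\big)^{1-1/j}\le t^{-a'}.$$
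Then (A4) gives $g_t\le|\theta|t^{-1/2-a}+Dt^{-a'}$. The sum of these bounds is $O(T^{-a}\sqrt{\log T}+T^{-a'}\log T)$. ∎

## Appendix E. Lower bounds for arbitrary strategies

### E.1. Proof of Theorem 2(a)

Suppose the upper limit is less than $1$. Put $\rho_t^2=\lambda d\sqrt{\Lambda(t)}/t$ with $0<\lambda<1$. On the sphere $|\theta|=\rho_t$ we have $t_{\rm opt}(D)\sim\lambda^{-4/(M+3)}t$. If $\lambda$ is close enough to $1$, then $g_t\ge0$ on this sphere for all large $t$. Lemma 3, with $\rho=\rho_t$ and $k=d$, gives
$$E_0\big[\mathbf 1_{G_t}D_{\rm KL}(\mathbf q^t\|\mathbf b^t)\big]\le(\lambda^2+o(1))\frac d{2t}\Lambda(t),\qquad E_0|u_t|^2=O(\Lambda(t)/t).\tag{E1}$$
We deduce two incompatible estimates of $Q_T(\mathcal E)$.

*Lower estimate.* Fix $0<\beta<\beta'<d/2$, and let $A_T=\{TD<\beta\log T\}$. By (E1), Lemma 4 applies for every large fixed $t_0$. The function $\mathbb E_{\mathbf p}\log C_{t_0}$ is continuous in $\mathbf p$, and $A_T$ shrinks to $\mathbf r$. Hence
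$$\limsup_{T\to\infty}\ \sup_{\mathbf p\in A_T}\mathbb E_{\mathbf p}\log C_T\le E_0\log C_{t_0}.$$
Letting $t_0\to\infty$ and using (D2), we may replace the right side by $\log(1-\alpha)$. Lemma 2 and (A2) then give
$$Q_T(\mathcal E)\ge(1-o(1))\frac\alpha{1-\alpha}V\Big(\frac{2\beta\log T}T\Big)^{d/2}.$$
As $\beta<d/2$ was arbitrary,
$$Q_T(\mathcal E)\ge(1-o(1))\Lambda(T).\tag{E2}$$

*Upper estimate.* Let $\tilde P$ draw the first $T$ winners from $\mathbf r$, and draw $x_{t+1}$ from $\mathbf q^t$ for $t\ge T$. Its density with respect to $P_0$ on the first $t$ races is $Y_t=\prod_{s=T}^{t-1}(1+\langle v_s,\xi_{s+1}\rangle)$. Fix $\zeta>0$ with $e^\zeta\lambda^2<1$. Let $\sigma$ be the first $t\ge T$ at which $G_t$ fails or $Y_t>e^\zeta$.

For $T\le s<\sigma$ we have $|v_s|\le s^{-3/5}$. Also, $\log Y_t$ is at most the $P_0$-martingale $\sum_{s=T}^{t-1}\langle v_s,\xi_{s+1}\rangle$. By (A3) and the maximal Azuma inequality for this martingale stopped at $\sigma$,
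$$P_0(\sigma<\infty)\le\sum_{t\ge T}P_0(G_t^c)+e^{-cT^{1/5}}=O(T^{-\infty}).$$
Since $Y_\sigma\le2e^\zeta$, we also have $\tilde P(\sigma<\infty)=O(T^{-\infty})$.

By the chain rule and (E1), the divergence $D_{\rm KL}(\tilde P\|Q_T)$ on histories stopped at $\min(\sigma,n)$ equals
$$\sum_{t=T}^{n-1}E_0\big[\mathbf 1_{t<\sigma}Y_t\,D_{\rm KL}(\mathbf q^t\|\mathbf b^t)\big]\le(e^\zeta\lambda^2+o(1))\Lambda(T).$$
Here we used $\sum_{t\ge T}\frac d{2t}\Lambda(t)\sim\Lambda(T)$. Put $a=\tilde P(\sigma\le n)$ and $b=Q_T(\sigma\le n)$. By data processing, the same divergence is at least
$$a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ \ge\ b-a+a\log a.$$
Let $n\to\infty$. Since $\mathcal E\subset\{\sigma<\infty\}$, we get $Q_T(\mathcal E)\le(e^\zeta\lambda^2+o(1))\Lambda(T)$. This contradicts (E2). ∎

### E.2. Proof of Theorem 2(b)

Suppose the claim fails. Then there are $0<\gamma_1<\gamma_2<4/(d+4)$ and a sequence $\theta\to0$ along which the learning times at $\theta$ and $-\theta$ are both at most $T_1=\lceil|\theta|^{-2\gamma_1}\rceil$. Put $T_2=\lfloor|\theta|^{-2\gamma_2}\rfloor$, and choose
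$$d/2<\beta<\beta'<2/\gamma_2-2.$$
For $T_1\le t\le T_2$ we have $|\theta|^2\le t^{-1/\gamma_2}\le t^{-9/8}$. Lemma 3 with $\Theta=\{\pm\theta\}$ gives $E_0|u_t|^2\le t^{-1-\beta'}$ for all these $t$, once $\theta$ is small.

Choose $\mathbf p'$ whose divergence $D'$ from $\mathbf r$ satisfies $T_2D'=\beta\log T_2$. By Lemma 4,
$$\mathbb E_{\mathbf p'}\log C_{T_2}\le T_1D'+o(1)=o(1).$$
On the other hand, Stirling's formula gives $\max_{\mathbf n}P_{\mathbf p'}(\mathbf n)=O(T_2^{-d/2})$ for the counts after $T_2$ races. By (2),
$$\mathbb E_{\mathbf p'}\log Z_{T_2}=T_2D'-\log\binom{T_2+d}d-\mathbb E_{\mathbf p'}\log P_{\mathbf p'}(\mathbf n^{T_2})\ge\Big(\beta-\frac d2\Big)\log T_2-O(1).$$
The right side tends to infinity, which contradicts (3). ∎

## Appendix F. Lower bound for Bayesian strategies

We prove Theorem 3(a). Regarding the prior as a measure on $H$, we have
$$C_t=\int L_t(\theta)\,\pi(\mathrm d\theta),\qquad u_t=\frac1{C_t}\int\theta L_t(\theta)\,\pi(\mathrm d\theta).$$
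The capital stays positive after every horse has won, so $\pi$ charges a compact subset of the interior of the simplex. Hence $\min_xb^t_x\ge e^{-O(t)}$ and $D_{\rm KL}(\mathbf r\|\mathbf b^t)=O(t)$. In this appendix the $O(\cdot)$ terms may depend on $\pi$, but $h$ and $c_0,\dots,c_3$ depend only on $\mathbf r$.

By (A3), we can fix $h\ge2$ such that, uniformly in $\theta$,
$$P_\theta\big(|S_t-t\theta|>\tfrac h2\sqrt{t\log t}\big)=O(t^{-d-3}).$$
Let $G=\{|S_t|\le h\sqrt{t\log t}\}$. Suppose that $\limsup t^\star D\log(1/D)<c_0/2$, where the small constant $c_0$ is chosen below. Then, for all large $t$, we have $g_t\ge0$ on the sphere $|\theta|^2=\rho^2=c_0/(t\log t)$.

*A bound on the loss per race.* Take $k=1$ in (D3) and (D4). On $G$ we have $w\le2h\sqrt{c_0}$. For small $c_0$, (D4) gives $\bar L\ge\frac12$ and $|\bar Lv_t|\le c_1\rho w$. For large $t$ we also have $q^t_x\ge r_x/2$, so
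$$\Delta=\langle v_t,u_t\rangle-\sum_xq^t_x\big(u_{t,x}-\log(1+u_{t,x})\big)\le\langle v_t,u_t\rangle-\tfrac12D_{\rm KL}(\mathbf r\|\mathbf b^t).$$
The event $G^c$ contributes $O(t^{-d-2})$ to $\ell_t$. Therefore (D3) yields
$$\ell_t\le4c_1\rho\,E_0\big[\mathbf 1_G\,w\,|u_t|\big]+O(t^{-d-2}).\tag{F1}$$

*The prior has an atom at $\mathbf r$.* By the Cauchy–Schwarz inequality and (A1), the first term of (F1) is $O(\rho^2\sqrt{t\ell_t})$. Hence $\ell_t=O(1/(t\log^2t))$, and $F(0)<\infty$.

Write $Q_0=\pi_0P_0+Q'$, where $\pi_0=\pi(\{0\})$ and $Q'=\int_{\theta\ne0}P_\theta\,\pi(\mathrm d\theta)$. The measure $Q'$ is carried by $\mathcal E$, so $F(0)=D_{\rm KL}(P_0\|Q_0)=\log(1/\pi_0)$. Thus $\pi_0>0$. Put $X_t=C_t-\pi_0$, which is the density of $Q'$ with respect to $P_0$ on the first $t$ races. Then
$$F(T)=F(0)+E_0\log C_T=E_0\log(1+X_T/\pi_0).\tag{F2}$$

*Summing the losses.* On $G$ we have $\rho w\le2hc_0/\sqrt{t\log t}$. Moreover,
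$$E_0[\mathbf 1_G|u_t|]\le\int|\theta|\,E_\theta[\mathbf 1_G/C_t]\,\pi(\mathrm d\theta).$$
The values $|\theta|>2h\sqrt{\log t/t}$ contribute $O(t^{-d-3})$ to this integral, because $C_t\ge\pi_0$. For fixed $\theta\ne0$, the remaining times satisfy $\sqrt{t/\log t}\le2h/|\theta|$. The sum of $|\theta|/\sqrt{t\log t}$ over these times $t\ge3$ is at most an absolute constant times $h$. Summing (F1) over $t\ge T$ therefore gives
$$F(T)\le c_2c_0\int\sup_{t\ge T}\frac1{C_t}\,\mathrm dQ'+O(T^{-d-1}).\tag{F3}$$

*A maximal inequality.* Fix $a>0$. The event $\{X_T<a\}$ has $Q'$-mass $E_0[X_T\mathbf 1_{X_T<a}]$. On its complement, stop at the first $t>T$ with $X_t<a$, as in the proof of Ville's inequality. The paths that stop have $Q'$-mass at most $aP_0(X_T\ge a)$. Hence
$$Q'\Big(\inf_{t\ge T}X_t<a\Big)\le E_0\min(X_T,a).$$
Integrating against $\mathrm da/(\pi_0+a)^2$ and using (F2), we obtain
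$$\int\sup_{t\ge T}\frac1{C_t}\,\mathrm dQ'\le E_0\int_0^\infty\frac{\min(X_T,a)}{(\pi_0+a)^2}\,\mathrm da=E_0\log\Big(1+\frac{X_T}{\pi_0}\Big)=F(T).$$

Choose $c_0$ so small that $c_3=c_2c_0\le\frac12$. Then (F3) gives $F(T)=O(T^{-d-1})$, which contradicts (D2). This proves Theorem 3(a) with $c=c_0/2$. ∎
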